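# The limits of convergence-divergence models: How much convergence hides a two-state principal tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence-divergence models (CDMs) allow lineages of a principal tree to grow more similar over time. We determine how much convergence is compatible with identifying that tree, for 2-state CDMs with an outgroup, no sister convergence and unrestricted pendant edge lengths. With unequal state frequencies, the topology is identifiable among CDMs in which the total convergence of each pair of taxa is at most the length of the shortest internal edge. Every larger multiple of this length fails: exponentially many topologies can then share a distribution, at special parameter values, although no pair converges twice. With equal frequencies no positive multiple suffices. When pairs may converge repeatedly and frequencies are unequal, we classify the failures. Trees with given node depths can share a distribution exactly when they agree on the depth of every pair that is a cherry in one of them. The infimum of the convergence required is their largest disagreement in depth. For topologies with the same cherries, this ambiguity also occurs on open sets of parameters with arbitrarily short edges. Finally, within the assumptions of Mitchell and Holland, their tree algorithm is inconsistent on open sets with arbitrarily small convergence parameters and long pendant edges, and two of their 4-taxon models are not distinguishable.

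**Keywords:** phylogenetics, convergence-divergence models, identifiability, statistical consistency, Markov models

## 1 Convergence as an obstacle to inferring principal trees

Two taxa may resemble each other because they separated recently, or because gene flow or similar selective pressures brought them together after they separated. A model that includes both processes is useful for reconstructing ancestry only to the extent that data can tell them apart.

Convergence-divergence models originate in the epoch models of Sumner et al. (2012). Mitchell (2016) studied small examples, leaving aside repeated convergence of the same taxa. Mitchell et al. (2018) found that different clock-like 3-taxon CDMs can have the same distribution under the binary symmetric model. Holland et al. (2024) gave conditions for recovering a tree in a distance-based model with one period of convergence.

Related questions have been studied for other models. Mixtures on one tree can reproduce distributions from another (Matsen and Steel 2007; Štefankovič and Vigoda 2007). Jukes–Cantor networks with differently oriented triangles overlap in full dimension (Currie et al. 2026). In contrast, the unrooted species tree is generically identifiable under lateral transfer between sibling lineages (Olds and Sullivant 2026).

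Mitchell and Holland (2025), abbreviated MH, developed inference for 2-state CDMs on any number of taxa. They assume generic parameters, no sister convergence, and no pair of taxa converging twice. MH Theorem 7 states that their algorithm recovers the principal tree when all convergence parameters lie below some unspecified constant.

In this article we ask how far any method could go. We find the exact ratio of convergence to internal edge length up to which the topology is always identifiable (Proposition 4 and Theorem 5), and show that the MH algorithm attains no positive ratio (Theorem 6). Our main result, Theorem 8, determines which families of trees can share a distribution when convergence may be repeated and state frequencies are unequal. The examples have equal distributions on the whole taxon set, so they constrain full likelihood methods as well as quartet methods. Numbered statements of MH refer to their April 2025 version.

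## 2 How convergence imitates shared ancestry

In a CDM, an event on an ancestral edge gives all descendants of the edge one freshly drawn state. An event in a convergence group does the same to the converging taxa. The two kinds of event differ only in when they happen.

If the state frequencies are unequal, two taxa and the outgroup reveal the total amount of evolution that the two taxa have shared. This total is the depth of their common ancestor plus the amount by which they have converged. When convergence is small, the totals determine the tree.

Larger sets of taxa also carry information about the order of events, which might separate the two contributions. We show that later convergence can cancel this information exactly. Convergence groups with a common taxon do not commute, and their commutators can move every moment of order four or more that is not forced to vanish.

## 3 Definitions and assumptions

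### 3.1 CDMs as sequences of steps

The taxon set is $X=Y\cup\{o\}$, where $o$ is the outgroup and $N=|X|\ge4$. We abbreviate $\{i,j\}$ to $ij$, and similarly for other sets. The state frequencies are $\pi=\left(\frac{1+\gamma}{2},\frac{1-\gamma}{2}\right)$, with *root parameter* $\gamma\in(-1,1)$.

For $A\subseteq X$, let $R_A$ be the Markov matrix that replaces the states of all taxa in $A$ by one common draw from $\pi$. By MH Proposition 1, a set $A$ of identical or converging taxa has a rate matrix proportional to $R_A-I$. Since $R_A^2=R_A$, its transition matrix is
$$e^{-w}I+(1-e^{-w})R_A$$
for some $w>0$. We call this the *step* $(A,w)$.

**Definition 1.** A *CDM* has a rooted binary *principal tree* on $X$, with $o$ a child of the root, divided into epochs. Initially all taxa share one state drawn from $\pi$. In each epoch every lineage, identified with its clade $C$, takes a step $(C,w)$ with its own parameter. The exception is that two lineages $C_1,C_2$ may form a *convergence group* and take a single step $(C_1\cup C_2,w)$. That $w$ is a *convergence parameter*.

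The parameters of a CDM are $\gamma$, the convergence parameters, and the lengths of the diverging sections of the edges. Rates are unrestricted, so a diverging section can be spread over any number of epochs. The length of an edge is the sum of the parameters along it. A *cherry* is a clade of size two.

### 3.2 Assumptions

All CDMs below satisfy the following, which together with Definition 1 are MH Assumptions 1–6, 8 and 10.

1. The outgroup never converges.
2. An epoch has at most one convergence group. Epochs with a group are not consecutive, and they neither begin nor end at a speciation.
3. Sister lineages do not converge; that is, $C_1\cup C_2$ is never a clade.

A CDM is *simple* if no two leaves lie on opposite sides of a convergence group in more than one epoch. This amounts to MH Assumptions 7 and 9. Their remaining assumption is genericity. We do not impose it, and we say when an example persists on an open set of parameters. Sites are independent and identically distributed.

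Steps on $\{o\}$ commute with all other steps, and on the initial distribution they act as steps on $Y$ do. We therefore move them to the edge above $Y$, so that $o$ keeps the initial state. *Depth* means distance from $o$ in the principal tree.

For $i,j\in Y$, let $s_i$ be the depth of $i$, and let $h_{ij}$ be the depth of the most recent common ancestor of $i$ and $j$. Let $\kappa_{ij}$ be the sum of the parameters of all groups with $i$ and $j$ on opposite sides. Put
$$s_{ij}=h_{ij}+\kappa_{ij},\qquad \kappa=\max_{i,j}\kappa_{ij}.$$
For a simple CDM, $\kappa$ is the largest convergence parameter. Finally, $f$ denotes the length of the shortest internal edge of the unrooted principal tree.

## 4 Behavior of moments under convergence

Let $\chi$ be the indicator of state $0$, standardized to have mean $0$ and variance $1$ under $\pi$. Its moments $m_k$ begin
$$m_0=1,\quad m_1=0,\quad m_2=1,\quad m_3=\theta,\quad m_4=1+\theta^2,\qquad \theta=\frac{-2\gamma}{\sqrt{1-\gamma^2}}.$$
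Write $\xi_x$ for the state of taxon $x$. For $S\subseteq X$ define
$$q_S=\mathbb E\prod_{x\in S}\chi(\xi_x),\qquad p_S=q_S\exp\Big(\sum_{i\in S\cap Y}s_i\Big).$$
We call $p$ the *normalized tensor*. A CDM is *terminal* if each convergence group is a pair of single leaves and occurs after the last speciation.

**Proposition 1.** *In every CDM, for $x\in X$ and distinct $i,j\in Y$,*
$$p_\emptyset=1,\qquad p_x=0,\qquad p_{oi}=1,\qquad p_{oij}=\theta e^{s_{ij}},\qquad p_{ij}\ge e^{2s_{ij}}.$$
*The inequality is an equality exactly when $\kappa_{ij}=0$. If $\gamma=0$, then $p_S=0$ whenever $|S|$ is odd. In a terminal CDM, $p_{ijk}=\theta e^{s_{ij}+s_{ik}+s_{jk}}$ for distinct $i,j,k\in Y$.*

In particular $q_{oi}=e^{-s_i}$, so knowing the distribution is equivalent to knowing $\gamma$, the $s_i$ and $p$. If $\gamma\ne0$, the distribution also determines each $s_{ij}$ and whether $\kappa_{ij}=0$. Unequal frequencies play a similar role in the divide and color models of Steif and Tykesson (2019).

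For a pair $J\subseteq Y$ and real numbers $w,\beta$, define a linear map by
$$\big(K_J(w,\beta)v\big)_S=\begin{cases}e^wv_S+\beta v_{S\setminus J}&\text{if }J\subseteq S,\\ v_S&\text{otherwise.}\end{cases}$$

**Proposition 2.** *A step on one leaf does not change $p$. A step $(J,w)$ on a pair of leaves, starting at depths whose sum is $\ell$, replaces $p$ by $K_J(w,\beta)p$, where*
$$\beta=e^w(e^w-1)e^\ell.\tag{1}$$

Both propositions are proved in Appendix A.

We call $\beta$ the *shift*, and a sequence of triples $(J_l,w_l,\beta_l)$ a *schedule*. A schedule is *realizable* after a given tree or CDM if its groups can be appended in order, with positive divergence before each, so that (1) holds. Realizability is an open condition: the starting depths obey strict inequalities, and one starting depth in each group can absorb a small change in (1).

After a schedule, divergence can raise the $s_i$ to any sufficiently large values without changing $p$. For a fixed $\gamma$, it therefore suffices to match normalized tensors in order to match distributions.

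**Definition 2.** Let $M$ be a set of disjoint pairs in $Y$. A set $S\subseteq X$ is *free* if $|S|\ge4$ or $S$ is a pair in $Y$ outside $M$. When $\gamma=0$, sets of odd size are excluded. When $\gamma\ne0$, the *$M$-coordinates* are $\gamma$, all $s_i$, all $s_{ij}$, and the entries $p_S$ with $S$ free.

By Proposition 1, the $M$-coordinates determine the distribution of a terminal CDM in which no pair of $M$ converges.

## 5 Distinguishability of 4-taxon CDMs

Consider the principal tree $(o,(a,(b,c)))$. In the notation of MH, CDM 3 has the group $ab$, and CDM 5 has the group $ab$ followed by $ac$. Both end with divergence. Exchanging $b$ and $c$ in CDM 5 reverses the order of its groups.

**Proposition 3.** *Let $M=\{bc\}$. As the parameters vary with $\gamma\ne0$, each of the two orders of CDM 5 fills an open set in the ten $M$-coordinates. These two open sets intersect.*

The two orders thus overlap in full dimension, so MH Theorem 5, which asserts that they are distinguishable, fails for this pair. Its proof equates two quantities, $r_{1111}$ and $\delta$, separately between the models. The corresponding entry of the distribution supplies only their combination $q_{oabc}=r_{1111}+\theta^2\delta$.

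With equal frequencies the topology itself can be lost. The next result is a clock-free, 4-taxon counterpart of the example of Mitchell et al. (2018).

**Proposition 4.** *Let $\gamma=0$ and $f,\eta>0$. There are two labelings of CDM 3 with different topologies and the same distribution, both with internal edge length $f$ and convergence parameter below $\eta$. The ambiguity persists for all nearby parameters with $\gamma=0$.*

The proofs are in Appendix B. MH Theorem 13 on convergence groups assumes $\gamma=0$ and takes the true topology as input. Proposition 4 shows that the data cannot always supply this input.

## 6 Inferring topologies when convergence is bounded

When $\gamma\ne0$ and $N\ge5$, the critical value of $\kappa/f$ is exactly $1$.

**Theorem 5.**

*(a) If two CDMs with $\gamma\ne0$ have the same distribution and each satisfies $\kappa\le f$, then their principal trees have the same topology.*

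*(b) For every $\gamma$, every $N\ge5$ and all $f,\eta>0$, there are $2^{\lfloor (N-2)/3\rfloor}$ simple CDMs with distinct topologies and the same distribution. Each has shortest internal edge length $f$ and $\kappa=f+\eta$.*

*(c) For every $\gamma$ and $\varepsilon>0$, there are two simple 5-taxon CDMs with different topologies, the same distribution, and all edges shorter than $\varepsilon$.*

Appendix C contains the proof. Part (a) is an error-radius argument in the spirit of Atteson (1999). When $\gamma\ne0$ and $\kappa<f$, it gives a consistent estimator: in each triple of $Y$, take as the cherry the pair with the largest empirical value of $|q_{oij}/(q_{oi}q_{oj})|$.

The examples in (b) and (c) use special parameter values. The next example is open, so it survives the MH genericity assumption. MH Algorithm 1 scores the 27 labeled simple CDMs on each quartet containing $o$. It passes the topologies scoring within a fixed tolerance of the best to a consistent supertree method.

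**Theorem 6.** *Let $\gamma\ne0$ and $f,\eta>0$. There is a simple 5-taxon CDM, with both internal edges of length $f$ and all convergence parameters equal to $\eta$, for which MH Algorithm 1 with the BIC returns a fixed wrong topology with probability tending to $1$. The same holds throughout a neighborhood of its parameters.*

Appendix D contains the proof, which uses long pendant edges. The smallness hypothesis of MH Theorem 7 therefore cannot be removed, and its constant has no positive lower bound in terms of $N$, $\gamma$ and $f$. For $\eta<f$, the estimator above is consistent on the same example.

## 7 Identifiability under repeated convergence

Taxa may come into contact more than once, so we now allow CDMs that are not simple. Further convergence, of arbitrarily small total amount, can then remove all differences in the free entries.

**Proposition 7.** *Take finitely many terminal CDMs on $X$ with the same $\gamma$. Let $M$ be a set of disjoint pairs containing all their cherries. Suppose their normalized tensors agree on all triples and on the pairs of $M$. For every $\eta>0$, the CDMs can be extended at their leaves so that their distributions become equal. The extensions use the same groups and convergence parameters, with total $\eta$ for each pair of $Y$ outside $M$ and none for pairs in $M$.*

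This leads to a classification. We prescribe the depths of the internal nodes and leave the lengths of the pendant edges in $Y$ unrestricted.

**Theorem 8.** *Fix $\gamma\ne0$. Let $T_1,\dots,T_m$ be principal trees on $X$ with prescribed depths $h^1,\dots,h^m$. They are the principal trees of CDMs with root parameter $\gamma$ and a common distribution if and only if*
$$h^1_{ij}=\dots=h^m_{ij}\quad\text{whenever }ij\text{ is a cherry of at least one of the trees.}\tag{2}$$
*If (2) holds, the infimum over such families of CDMs of their largest value of $\kappa$ is*
$$D=\max_{\nu,\nu'}\ \max_{i\ne j}\ \big|h^\nu_{ij}-h^{\nu'}_{ij}\big|.$$
*For $\gamma=0$, condition (2) is still sufficient, and under it the infimum is $0$.*

Our construction approaches the infimum using long pendant edges. If only the topologies are prescribed, neither long edges nor special parameter values are needed.

**Theorem 9.** *Fix $\gamma\ne0$, $\varepsilon>0$, and any set of topologies with the same cherries. There are CDMs, one on each topology and not necessarily simple, with a common distribution and all edges shorter than $\varepsilon$. After any sufficiently small change to the parameters of one of them, the parameters of all the others can be changed to match its distribution again.*

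The three results are proved in Appendix E.

For example, all $(N-3)!$ rooted caterpillars with a given cherry can share a distribution, on open sets of parameters. An infinite alignment then cannot determine the order in which the other $N-3$ ingroup taxa branched.

## 8 Discussion

The restrictions used by MH have different roles. For identifiability at all parameter values with $\gamma\ne0$, small convergence can be taken to mean $\kappa\le f$, and no larger multiple of $f$ works. Some restriction on repeated convergence is needed even for generic identifiability. The state frequencies matter as well, since the third moments that reveal the $s_{ij}$ vanish at $\gamma=0$. This is relevant when choosing a binary recoding of nucleotides.

Our results have limits. Theorem 5 does not rule out generic identifiability of the topology among simple CDMs. The constructions for Theorems 8 and 9 use many convergence groups, and we have not minimized their number. All the arguments are specific to two states and a common rate across sites.

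## Appendix A Proofs of Propositions 1 and 2

Initially $q_S=m_{|S|}$, and a step $(A,w)$ acts by
$$q_S\longmapsto e^{-w}q_S+(1-e^{-w})\,m_{|S\cap A|}\,q_{S\setminus A}.\tag{1A}$$
The steps containing $i$ have total parameter $s_i$. Those containing both $i$ and $j$ have total parameter $s_{ij}$, of which $h_{ij}$ comes before the two taxa separate.

*Proof of Proposition 1.* By (1A), $q_\emptyset$ stays $1$ and singleton entries stay $0$. If $\gamma=0$, all odd $m_k$ vanish, so all odd entries stay $0$.

The second term of (1A) vanishes whenever $|S\cap A|=1$ or $|S\setminus A|=1$. No step contains $o$, so
$$q_{oi}=e^{-s_i},\qquad q_{oij}=\theta e^{-s_i-s_j+s_{ij}}.$$

The entry $q_{ij}$ equals $1$ until $i$ and $j$ separate. It drops below $1$ in the next epoch, which has no convergence, and stays below $1$. A step containing exactly one of $i,j$ multiplies it by $e^{-w}$. A later step containing both strictly increases it. Hence $q_{ij}\ge e^{-s_i-s_j+2s_{ij}}$, with equality exactly when $\kappa_{ij}=0$.

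In a terminal CDM, the steps containing all of $ijk$ precede all other steps meeting $ijk$, and they leave $q_{ijk}=\theta$. Each other step meeting $ijk$ multiplies $q_{ijk}$ by $e^{-w}$. A step containing one, two or three of these taxa therefore multiplies $p_{ijk}$ by $1$, $e^w$ or $e^{3w}$. It has the same effect on $e^{s_{ij}+s_{ik}+s_{jk}}$. ∎

*Proof of Proposition 2.* A step disjoint from $S$ has no effect. If the step meets $S$ in one taxon, the factor $e^{-w}$ cancels against the normalization. If $J\subseteq S$, then (1A) gives the new entry $e^wp_S+e^{2w}(1-e^{-w})e^\ell p_{S\setminus J}$. ∎

We also need the tree $(o,(a,(b,c)))$ without convergence. Put $t=e^{h_{ab}}$ and $u=e^{h_{bc}}$. After the steps on $abc$ and $bc$, equation (1A) gives $q_{oabc}=t^{-1}+\theta^2u^{-1}$, and the normalizing factor is $tu^2$. Thus
$$p_{ab}=p_{ac}=t^2,\qquad p_{bc}=u^2,\qquad p_{oabc}=u^2+\theta^2tu.\tag{2A}$$

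**Lemma 1A.** *Fix a sequence of distinct pairs that share a leaf, and fix their convergence parameters. If all the shifts tend to infinity with bounded ratios, the schedule is eventually realizable.*

*Proof.* By (1), the required sums of depths are $\ell_l=L+O(1)$ with $L\to\infty$. Choose $r$ larger than every convergence parameter. In group $l$, start the shared leaf at depth $L/2+lr$ and its partner at depth $\ell_l-L/2-lr$. All these depths tend to infinity, and the converging sections of the shared leaf are disjoint and in order. ∎

## Appendix B Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Apply the schedule $(ab,w,\beta),(ac,w',\beta')$ to (2A). Put $U=e^{s_{ab}}=te^w$ and $V=e^{s_{ac}}=te^{w'}$. Then
$$p_{ab}=Ut+\beta,\qquad p_{ac}=Vt+\beta',$$
and
$$\begin{aligned}p_{oabc}&=e^{w+w'}(u^2+\theta^2tu)+e^{w'}\beta+\beta'\\&=\frac{UVu^2}{t^2}+\frac{\theta^2UVu+Vp_{ab}}{t}-UV+p_{ac}-Vt.\end{aligned}$$
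The realizable values of $(\gamma,s_a,s_b,s_c,U,V,u,p_{ab},p_{ac},t)$ form an open set. The last expression has a strictly negative derivative in $t$. Replacing $t$ by $p_{oabc}$ is therefore a local diffeomorphism, and the model is open in the $M$-coordinates. By symmetry, so is the other order.

Now take $w=w'$ and $\beta=\beta'$ large, which Lemma 1A permits, and take $s_b=s_c$. The distribution is invariant under exchanging $b$ and $c$, so it belongs to both models. ∎

*Proof of Proposition 4.* Fix $t>1$, and put $u=te^f$ and $x=e^w$. For $\gamma=0$, the distribution of CDM 3 is determined by $s_a,s_b,s_c$ and
$$p_{ac}=t^2,\qquad p_{bc}=u^2,\qquad p_{ab}=xt^2+\beta,\qquad p_{oabc}=xu^2+\beta.$$
Choose $\beta=u^2-xt^2$. By (1), this is realizable if $u^2-xt^2>x(x-1)tu$, which holds for all small $w>0$. With $s_a=s_c$, the distribution is invariant under exchanging $a$ and $c$. That exchange changes the topology.

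The four displayed equations can be solved continuously for $t,u,x,\beta$, since
$$x=\frac{p_{oabc}-p_{ab}}{p_{bc}-p_{ac}}.$$
Both labelings therefore cover a neighborhood of the common point in these seven coordinates. ∎

## Appendix C Proof of Theorem 5

### C.1 Part (a)

The two CDMs have the same $s_{ij}$ and the same pairs with $\kappa_{ij}=0$. If their topologies differ, some triple has cherry $ab$ in the first tree and cherry $ac$ in the second. In the first CDM,
$$s_{ab}\ge h_{ab}\ge h_{ac}+f\ge s_{ac}.$$
The second gives $s_{ac}\ge s_{ab}$ in the same way, so both chains consist of equalities. Then $\kappa_{ac}=f>0$ in the first CDM and $\kappa_{ac}=0$ in the second, a contradiction. ∎

### C.2 A 5-taxon example

Take the tree
$$T=(o,(((a,b),c),d)),\qquad h_{ad}=\eta,\quad h_{ac}=\eta+f,\quad h_{ab}=\eta+2f,\tag{3A}$$
with the schedule
$$(ac,\eta,\beta_1),\quad(bc,\eta,\beta_2),\quad(bd,f+\eta,\beta_3),\quad(ad,f+\eta,\beta_4).$$
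The pairs are distinct and none is a cherry, so the CDM is simple, with $\kappa=f+\eta$. We make its distribution invariant under exchanging $c$ and $d$. That exchange then gives a second CDM with a different topology.

We have $s_{ac}=s_{bc}=s_{ad}=s_{bd}$, and the final divergence can make $s_c=s_d$. By Proposition 1, it remains to arrange
$$p_{ac}=p_{ad},\qquad p_{bc}=p_{bd},\qquad p_{oabc}=p_{oabd}.$$
Put $x=e^\eta$, $y=e^{\eta+f}$ and $u=e^{\eta+2f}$. Proposition 2 and (2A) give
$$\begin{aligned}
p_{ac}&=xy^2+\beta_1,& p_{bc}&=xy^2+\beta_2,& p_{oabc}&=x^2(u^2+\theta^2yu)+x\beta_1+\beta_2,\\
p_{ad}&=yx^2+\beta_4,& p_{bd}&=yx^2+\beta_3,& p_{oabd}&=y^2(u^2+\theta^2xu)+y\beta_3+\beta_4.
\end{aligned}$$
The three equations hold if
$$\beta_4=\beta_1+\mu,\qquad\beta_3=\beta_2+\mu,\qquad(x-1)\beta_1=(y-1)\beta_2+\mu',\tag{4A}$$
where
$$\mu=xy(y-x),\qquad \mu'=(y^2-x^2)u^2+(\theta^2u+y+1)\mu.$$
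Thus $\beta_2$ determines the other shifts.

To realize them, define $\ell_1,\dots,\ell_4$ by (1), put $z=\ell_2/2$ and $r=2(f+\eta)$, and use these starting depths.

| Leaf | Groups | First start | Second start |
|---|---|---|---|
| $a$ | 1, 4 | $z$ | $z+r$ |
| $b$ | 2, 3 | $z+\ell_2-\ell_1-r$ | $z+\ell_3-\ell_4+2r$ |
| $c$ | 1, 2 | $\ell_1-z$ | $\ell_1-z+r$ |
| $d$ | 3, 4 | $\ell_4-z-2r$ | $\ell_4-z-r$ |

The two starts in group $l$ sum to $\ell_l$. For each of $a,c,d$, the starts differ by $r$, which exceeds every convergence parameter. The schedule is therefore realizable if the shifts are positive, every first start exceeds $\eta+2f$, and the starts of $b$ satisfy
$$3r+\log\frac{\beta_1\beta_3}{\beta_2\beta_4}>\eta.\tag{5A}$$

Fix $f$ and $\eta$, and let $\beta_2\to\infty$. By (4A), each $\ell_l$ equals $\ell_2+O(1)$, so all starts tend to infinity. The logarithm in (5A) tends to $0$. This proves (b) for $N=5$.

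For (c), fix $\eta<\varepsilon/13$ and $\ell_2=14\eta$, and let $f\to0$. Then $\mu,\mu'\to0$ and $y\to x$, so every $\ell_l\to14\eta$. The first starts tend to $7\eta,5\eta,7\eta,3\eta$, and the second starts tend to $9\eta,11\eta,9\eta,5\eta$. For small $f$, the schedule is realizable with every leaf of $Y$ ending at depth $13\eta$. ∎

### C.3 Part (b) for larger $N$

Since $o$ keeps its initial state, a CDM defines a Markov kernel from that state to the states of $Y$. We may graft one CDM onto a leaf of another by identifying its outgroup with that leaf and running its epochs afterwards. The resulting distribution depends only on the two original distributions.

Join $k=\lfloor(N-2)/3\rfloor$ copies of the 5-taxon example in this way, with pendant edges in $Y$ longer than $f$. This gives $3k+2$ taxa. Add any remaining taxa by grafting a tree whose edges have length $f$.

Each copy can independently take either of its two topologies without changing the distribution. These $2^k$ choices give distinct trees, because each choice determines whether the descendants of $a,b,c$ in that copy form a clade. Two leaves can converge only in the copy containing their most recent common ancestor, and there at most once. Hence the CDMs are simple and have the stated $f$ and $\kappa$. ∎

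## Appendix D Proof of Theorem 6

Use the tree (3A) with the schedule
$$(cd,\eta,\beta_1),\quad(ac,\eta,\beta_2),\quad(bc,\eta,\beta_2).$$
This CDM is simple. On the quartet $oacd$ it has $s_{ad}=\eta$, $s_{cd}=2\eta$ and $s_{ac}=2\eta+f$.

*An exact fit with the wrong topology.* Compare this quartet with CDM 5 on $(o,(c,(a,d)))$, with $h_{ad}=\eta$, $h_{ac}=\eta/2$, and schedule
$$(ac,f+3\eta/2,\beta_2'),\quad(cd,3\eta/2,\beta_1').$$
The two quartets have the same $s_{ij}$, and $ad$ converges in neither. Only $p_{cd}$, $p_{ac}$ and $p_{oacd}$ remain to be matched. Up to terms independent of the shifts, these entries are
$$\beta_1,\quad\beta_2,\quad e^\eta\beta_1+\beta_2\qquad\text{and}\qquad\beta_1',\quad\beta_2',\quad e^{3\eta/2}\beta_2'+\beta_1'.$$
They agree when
$$\beta_1'=\beta_1+C_1,\qquad\beta_2'=\beta_2+C_2,\qquad(e^\eta-1)\beta_1=(e^{3\eta/2}-1)\beta_2+C_3,$$
for suitable constants $C_1,C_2,C_3$. By Lemma 1A, both schedules are realizable for large $\beta_2$. Take the leaf depths large and equal in the two models.

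The marginal on $oacd$ now belongs to CDM 5 with cherry $ad$. The same calculation places the marginal on $obcd$ in CDM 5 with cherry $bd$. Under a small change of parameters, the marginals are still determined by their $\{ad\}$- and $\{bd\}$-coordinates. By Proposition 3, both conclusions persist.

*Model selection.* Let $P$ be a quartet marginal, and let $\widehat P$ be its empirical distribution from $n$ sites. The maximum log-likelihood of a candidate model $\mathcal M$ falls short of the unrestricted maximum by
$$n\inf_{Q\in\mathcal M}\mathrm{KL}(\widehat P\,\|\,Q)\ge0.$$
This is bounded in probability if $P\in\mathcal M$. By Pinsker's inequality, it grows at least linearly if $P$ is outside the closure of $\mathcal M$. Suppose some candidate contains $P$. With probability tending to $1$, the BIC then discards every candidate whose closure omits $P$, and every candidate with more parameters than that one.

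By Proposition 1, every candidate with cherry $ij$ satisfies
$$\theta^2q_{ij}q_{oi}q_{oj}=q_{oij}^2.$$
Both sides are continuous in the distribution near $P$, and the identity fails at $P$ if $\kappa_{ij}>0$. On $oabc$, $oacd$ and $obcd$, the only non-converging pairs are $ab$, $ad$ and $bd$, respectively. Each marginal belongs to a CDM 5 with that cherry, so only that topology is retained.

The marginal on $oabd$ is a tree with cherry $ab$. Candidates with convergence have more parameters. The other two trees require $p_{oab}=p_{oad}$ or $p_{oab}=p_{obd}$, and both equalities fail.

With probability tending to $1$, the retained quartets are therefore exactly those of $(o,(((a,b),d),c))$. The supertree step returns this tree, which differs from (3A). ∎

## Appendix E Repeated convergence

### E.1 Moving all free entries

Fix a set $M$ of disjoint pairs, and let $G$ consist of all other pairs in $Y$. Let $\Pi$ be the projection onto the free entries. Call a vector $v=(v_S)_{S\subseteq X}$ *admissible* if $v_\emptyset=v_{oi}=1$ for all $i\in Y$, its singleton entries vanish, and, when $\gamma\ne0$, its triple entries are nonzero.

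For a sequence $J_1,\dots,J_L$ in $G$, put
$$W(w,\beta)=K_{J_L}(w_L,\beta_L)\cdots K_{J_1}(w_1,\beta_1).$$
Let $\Omega_\eta$ be the affine space of all $(w,\beta)\in\mathbb R^{2L}$ with $\sum_{l:J_l=J}w_l=\eta$ for each $J\in G$.

**Lemma 2A.** *There is a sequence containing every pair of $G$ with the following property. For each admissible $v$ and each $\eta>0$, the derivative of $\beta\mapsto\Pi W(w,\beta)v$ is surjective on a dense subset of $\Omega_\eta$.*

The proof follows the commutator method of geometric control theory (see Jurdjevic and Sussmann 1972). We give it in full.

*Proof.* 1) For disjoint $A,B\subseteq Y$, define
$$(E_{A,B}v)_S=\begin{cases}v_{S\setminus A}&\text{if }A\cup B\subseteq S,\\0&\text{otherwise.}\end{cases}$$
Put $Z_J=E_{J,\emptyset}$ and $D_J=E_{\emptyset,J}$. Then
$$K_J(w,0)=\exp(wD_J),\qquad K_J(0,\beta)=I+\beta Z_J,\qquad K_J(w,\beta)^{-1}=K_J(-w,-e^{-w}\beta).$$
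Let $\Gamma$ be the group generated by all $K_J(w,\beta)$ with $J\in G$ and real $w,\beta$. Let $\mathfrak h$ be the linear span of the matrices $gZ_Jg^{-1}$ with $g\in\Gamma$ and $J\in G$. It is invariant under conjugation by $\Gamma$. Differentiating shows that it is closed under commutators with $D_J$ and $Z_J$ for $J\in G$.

2) Call $A\subseteq Y$ *good* if it is nonempty, has even size and is not in $M$. We claim that $E_{A,B}\in\mathfrak h$ for every good $A$ and every $B\subseteq Y\setminus A$. Directly from the definition,
$$[D_{ik},E_{A,B}]=E_{A,B\cup\{k\}}\quad(i\in A,\ k\notin A),\qquad[E_{A,J},Z_J]=E_{A\cup J,\emptyset}\quad(A\cap J=\emptyset).$$
In each commutator the reversed product is zero.

Because the pairs of $M$ are disjoint, every $k\notin A$ forms a pair of $G$ with some $i\in A$. The first identity thus gives all $E_{A,B}$ from $E_{A,\emptyset}$. This settles $|A|=2$.

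If $|A|\ge4$, choose four of its elements. At most one of their three pairings uses a pair of $M$. Hence $A$ is the disjoint union of a smaller good set and a pair of $G$. The second identity and induction prove the claim.

3) We show that $\Pi\mathfrak hv$ is the whole space of free entries when $v$ is admissible. Write each free set as a disjoint union $S=A\cup B$, with $A$ good and

- $B=\emptyset$, if $|S|$ is even and $o\notin S$;
- $B=oi$ for some $i$, if $|S|$ is even and $o\in S$;
- $|B|=3$, if $|S|$ is odd.

This is possible because any three taxa of $Y$ contain a pair of $G$.

The vector $E_{A,B\cap Y}v$ has the entry $v_B\ne0$ at $S$. It vanishes at every set that does not contain $S\cap Y$. If $|S|$ is even, it also vanishes at $S\mathbin{\triangle}\{o\}$, where its entry is a singleton entry of $v$.

Order the free sets by $|S\cap Y|$, placing odd sets before even sets in a tie. The projected vectors form a triangular matrix with nonzero diagonal, so they span.

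4) Choose a basis $g_kZ_{J'_k}g_k^{-1}$ of $\mathfrak h$, and consider
$$\Big(\prod_k g_kK_{J'_k}(0,\tau_k)g_k^{-1}\Big)\prod_{J\in G}K_J(\eta,0).$$
Expand each $g_k$ into generators, and each $g_k^{-1}$ into their inverses. This fixes a sequence of pairs, independent of $v$ and $\eta$. The $w$-parameters of $g_k$ and $g_k^{-1}$ cancel in total, so the product corresponds to a point of $\Omega_\eta$. The $\tau_k$ are among its shifts.

The vector $v'=\prod_JK_J(\eta,0)v$ is admissible. After applying the product to $v$ and projecting, the derivatives in the $\tau_k$ at $0$ span $\Pi\mathfrak hv'$, which is everything by 3). Some maximal minor of the derivative in $\beta$ is therefore a nonzero real analytic function on $\Omega_\eta$. Such a function is nonzero on a dense set. ∎

Negative parameters serve only to show that this minor is not identically zero. The schedules chosen below are realizable.

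### E.2 Proof of Proposition 7

Let $p^1,\dots,p^m$ be the normalized tensors. By adding divergence, assume that the CDMs have the same leaf depths. Define
$$d(S)=\begin{cases}|S|&\text{if }|S|\text{ is even and }o\notin S,\\|S|-2&\text{if }|S|\text{ is even and }o\in S,\\|S|-3&\text{if }|S|\text{ is odd,}\end{cases}\qquad(\Delta_\lambda v)_S=\lambda^{d(S)}v_S.$$
For $J\subseteq S\cap Y$ we have $d(S\setminus J)=d(S)-2$. Hence
$$\Delta_\lambda W(w,\lambda^{-2}\beta)=W(w,\beta)\Delta_\lambda.\tag{6A}$$

The exponent $d(S)$ is negative only for singletons, whose entries vanish. It is zero exactly for $\emptyset$, the pairs $oi$, and the triples, where the $p^\nu$ agree. As $\lambda\downarrow0$, all the vectors $\Delta_\lambda p^\nu$ therefore tend to one vector $v$. By Proposition 1, $v$ is admissible.

Take the sequence of Lemma 2A. Its realizable schedules in $\Omega_\eta$ form a nonempty relatively open set. Choose one, $(w,\beta^*)$, at which the derivative for $v$ is surjective. For small $\lambda$, the implicit function theorem gives vectors $\beta^\nu$, tending to $\beta^*$ as $\lambda\to0$, such that
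$$\Pi W(w,\beta^\nu)\Delta_\lambda p^\nu=\Pi W(w,\beta^*)v\qquad(1\le\nu\le m).$$
Fix $\lambda<1$ so small that all the schedules $(w,\beta^\nu)$ are realizable.

Inserting divergence of length $\log(1/\lambda)$ on every leaf of $Y$ before the schedule multiplies all shifts by $\lambda^{-2}$. Thus $(w,\lambda^{-2}\beta^\nu)$ is also realizable. Append it to the $\nu$th CDM. By (6A), the resulting tensors agree on all free entries.

The other entries agree as well. Those for $\emptyset$, singletons, pairs $oi$ and pairs of $M$ are unchanged. Each triple entry is multiplied by a factor depending only on $w$, because singleton entries vanish. If $\gamma=0$, all odd entries are zero. A final divergence epoch equalizes the leaf depths. No appended pair is a cherry, so there is no sister convergence. ∎

### E.3 Proof of Theorem 8

Suppose $\gamma\ne0$ and the distributions agree. If $ij$ is a cherry of one tree, then $\kappa_{ij}=0$ in that CDM, because sisters do not converge. By Proposition 1, $\kappa_{ij}=0$ in all the CDMs. Hence $h^\nu_{ij}=s_{ij}$ for every $\nu$, which is (2). For any pair,
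$$h^\nu_{ij}-h^{\nu'}_{ij}=\kappa^{\nu'}_{ij}-\kappa^\nu_{ij}\le\kappa^{\nu'}_{ij},$$
so one of the CDMs has $\kappa\ge D$.

Conversely, assume (2), and let $M$ be the set of all cherries of the trees. Its pairs are disjoint. Indeed, distinct cherries $ab$ of $T_\nu$ and $bc$ of $T_{\nu'}$ would give
$$h^\nu_{ab}>h^\nu_{bc}=h^{\nu'}_{bc}>h^{\nu'}_{ab}=h^\nu_{ab}.$$

After the last speciation of $T_\nu$, let each pair $ij$ converge once with parameter $\max_{\nu'}h^{\nu'}_{ij}-h^\nu_{ij}$, omitting it if this number is zero. All pairs of $M$ are omitted. We obtain terminal CDMs with $\kappa\le D$ and the same $s_{ij}$. By Proposition 1, they satisfy the hypotheses of Proposition 7. Their extensions have a common distribution and $\kappa\le D+\eta$, where $\eta>0$ is arbitrary.

If $\gamma=0$, all triple entries vanish. Proposition 7 then applies to the trees themselves and gives $\kappa=\eta$. ∎

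### E.4 Proof of Theorem 9

Let $M$ be the common set of cherries. In each topology, give the internal node with clade $C$ the depth $N-|C|$. Condition (2) holds. Form the terminal CDMs with equal $s_{ij}$ from Appendix E.3, before their extension, and multiply all their lengths and convergence parameters by $\lambda$.

For each $\lambda$, their normalized tensors $p^\nu$ agree outside the free entries. As $\lambda\to0$, all depths tend to $0$, and every $p^\nu$ tends to the admissible vector $v=(m_{|S|})_S$.

For small $\eta$, consider schedules in $\Omega_\eta$ whose converging sections lie at depths strictly between $0$ and $\varepsilon/2$. They form a nonempty relatively open set. By Lemma 2A, one of them, $(w,\beta^*)$, has a surjective derivative for $v$. For small $\lambda$, the implicit function theorem gives realizable shifts $\beta^\nu$ near $\beta^*$ with
$$\Pi W(w,\beta^\nu)p^\nu=\Pi W(w,\beta^*)v.$$
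The other entries agree as in Appendix E.2. Ending every leaf of $Y$ at depth $3\varepsilon/4$ gives a common distribution with all edges shorter than $\varepsilon$. For small $\lambda$, the derivative in the shifts remains surjective in each CDM.

It remains to show that each CDM covers a neighborhood of the common $M$-coordinates. Given nearby coordinates, first set $\gamma$. Set $s_{ij}$ for $ij\in M$ by moving the node of that cherry, which changes no other $h_{kl}$. Set $s_{ij}$ for $ij\in G$ by changing one convergence parameter of that pair. By surjectivity and the implicit function theorem, a small change in the shifts then sets the free entries. The last divergence epoch sets the $s_i$. All these changes are small, so realizability is preserved.

A small change to the parameters of one CDM leaves it terminal, with no convergence in $M$, and moves its $M$-coordinates only slightly. Each of the other CDMs can therefore match its distribution. ∎
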